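# Distributed Computation of Inexact Graph Matching for Arbitrary Graphs with Subquadratic Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work studies graph matching over a connected network of $n$ agents, each holding one column of each of two weighted adjacency matrices. Tran, Sun, Anderson and Ahn gave an algorithm that converges when the graphs are isomorphic and friendly. We remove both assumptions. For any two graphs, the agents learn the adjacency disagreement of all $n!$ permutations up to a factor $1\pm\epsilon$ and an additive error that halves at every stage. For integer weights of polynomial size, the additive error vanishes after $\tilde O(n^{3/2}/\epsilon+n/\epsilon^2)$ rounds of $O(\log n)$-bit messages. The agents then know every isomorphism, if there is one, and a nearly optimal matching at every noise level. To our knowledge, subquadratic communication was previously available only for exact isomorphism or with additive error. The algorithm is randomized, and its local computation is not polynomial. The analysis rests on a preconditioning theorem for permutation groups, proved through the entropy of random walks. A lower bound shows that the term $n/\epsilon^2$ is necessary up to logarithmic factors.

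## I. Introduction

Given two graphs with adjacency matrices $\mathbf A,\mathbf B\in\mathbb R^{n\times n}$, *graph matching* asks for a permutation matrix $\Pi$ minimizing $\|\mathbf A-\Pi^\top\mathbf B\Pi\|_F^2$. The matching is *exact* if the minimum is zero and *inexact* otherwise. Graphs obtained from measurements, such as images or brain scans, normally lead to the inexact case.

Convex relaxation is a common centralized approach. It is exact for isomorphic *friendly* graphs and tolerates a small perturbation that depends on their spectrum [2]. Its success and failure on correlated random graphs are studied in [3], [4]. Tran, Sun, Anderson and Ahn [1] solved the relaxation of [2] over a network in which agent $i$ knows only the $i$th columns of $\mathbf A$ and $\mathbf B$. Their primal-dual flow converges exponentially to the isomorphism [1, Theorems 2 and 3]. These theorems are stated for asymmetric graphs, with friendliness as a standing assumption. The rate is not quantified, and neighbors continually exchange $n\times n$ matrices. Symmetric graphs and large disagreement are left open there.

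Any problem on the two graphs can be solved by sending $O(n^2)$ numbers over each link, so the question is whether less suffices. For exact matching it does. Levi and Medina [5] decide isomorphism in $O(n)$ rounds when one agent holds one graph in full. A recent streaming algorithm [6] handles two unknown graphs with linear sketches in $O(n^{3/2}\log n)$ space, and such sketches can be summed over a network. For inexact matching, the testing algorithms of [7]–[9] resolve the disagreement to an additive $\epsilon n^2$, which says little about sparse graphs or moderate noise. We know of no earlier subquadratic bound for a constant-factor approximation when both graphs are distributed.

This paper makes three contributions. First, we prove a preconditioning theorem for the quadratic forms given by involutions in a permutation group (Theorem 1). Second, we use it to approximate the entire objective function for arbitrary graphs, at a rate independent of their structure (Theorem 2). This is the main result. It covers both cases left open in [1], and it recovers a planted matching up to the optimal noise radius (Corollary 1). Its cost is, up to logarithmic factors, that of the exact test in [6]. Third, we prove a lower bound (Theorem 3). Since the main algorithm uses unrestricted local computation, we also give a polynomial-time protocol with near-linear traffic for the friendly case.

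Several ideas are borrowed.

- Comparing independent samples under every alignment appears in [6], [7], and for cyclic shifts in [10].
- Refining a preconditioner from coarse to fine scales is standard in spectral sparsification [11]. Our choice of preconditioner is modeled on optimal design [12].
- The entropy estimates adapt those of [13], [14], and the pointwise inequality is of Hajłasz type [15].
- Related entropy and counting arguments are used to sparsify codes and Cayley graphs [16], [17].

Section II collects preliminaries and states the problem. Section III presents and analyzes the algorithm. Section IV gives examples and the lower bound, and Section V concludes. Theorem 1 is proved in the Appendix.

## II. Preliminaries and Problem Formulation

*Notation.* Let $[N]=\{1,\dots,N\}$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm. For $K\succeq0$, we write $K^+$ for the pseudoinverse, $K^{+/2}$ for the square root of $K^+$, and $\|y\|_K^2=y^\top Ky$. Squares and square roots of vectors are entrywise. The letter $C$ denotes absolute constants that may change between occurrences, and $\tilde O$ hides powers of $\log n$.

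### A. Entropy

Let $H$ and $\mathrm{KL}$ denote entropy and relative entropy in nats. A mixture $p=\sum_iw_ip_i$ satisfies
$$\sum_iw_i\,\mathrm{KL}(p_i\|p)=H(p)-\sum_iw_iH(p_i).\tag{1}$$
The Hellinger distance satisfies $\|\sqrt p-\sqrt{p'}\|^2\le\min\{2,\mathrm{KL}(p\|p')\}$.

We use Fano's inequality in the following form. Suppose that a uniform element $\sigma$ of a finite set $X$ can be recovered with probability at least $19/20$ from an observation with law $p_\sigma$. Then, for every distribution $p$,
$$\tfrac12\ln|X|\le\max_{\sigma\in X}\mathrm{KL}(p_\sigma\|p).\tag{2}$$

### B. Gaussian Processes

For a finite pseudometric space $\mathcal T$, let $\mathcal N(\mathcal T,r)$ be the least number of closed balls of radius $r$ covering it, and set
$$\gamma(\mathcal T)=\int_0^\infty\sqrt{\ln\mathcal N(\mathcal T,r)}\,dr.$$
Let $g$ be a standard Gaussian vector.

**Lemma 1** (Dudley [18]). *If $\mathcal T$ is a finite set of vectors containing $0$, then $\mathbb E\max_{w\in\mathcal T}|w^\top g|\le C\gamma(\mathcal T)$.*

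**Lemma 2** (expectation form of [19, Theorem 3.1]). *If $\mathcal T$ is a finite set of matrices containing $0$, with the operator norm as its metric, then*
$$\mathbb E\max_{M\in\mathcal T}\big|\|Mg\|^2-\|M\|_F^2\big|\le C\gamma(\mathcal T)\Big(\gamma(\mathcal T)+\max_{M\in\mathcal T}\|M\|_F\Big).$$

### C. Graph Matching

Let $n\ge2$ and $\mathbf A,\mathbf B\in[0,W]^{n\times n}$, where $W>0$. For a permutation matrix $\Pi$, the *disagreement* is
$$f(\Pi)=\|\mathbf A-\Pi^\top\mathbf B\Pi\|_F^2.$$
The graph matching problem (GM) is to minimize $f$. The zeros of $f$ are the isomorphisms.

**Definition 1** [2]. An undirected graph is *friendly* if its adjacency matrix has distinct eigenvalues and no eigenvector orthogonal to $\mathbf 1$.

We solve a problem stronger than approximating (GM): all agents must obtain one function $\hat f$ that approximates $f$ at every permutation simultaneously.

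## III. Distributed Algorithm to Solve GM

*Multi-agent network.* The interaction graph $\mathcal H$ is undirected and connected. Agent $i$ knows $n$, $W$ and the $i$th columns of $\mathbf A$ and $\mathbf B$. In each synchronous *round*, it may send $O(\log n)$ bits to each neighbor. Local computation is unrestricted, as in [5], and the agents share randomness (see Remark 1).

A spanning tree is built once, in $O(n)$ rounds. By pipelining on this tree, the agents can compute and broadcast $m$ sums of $O(\log n)$-bit local numbers in $O(m+n)$ rounds.

### A. GM as a Family of Quadratic Forms

Stack the entries of $(\mathbf A,\mathbf B)$ into $x\in\mathbb R^N$, where $N=2n^2$. Relabeling either graph, and exchanging the two graphs, generate a group $\mathsf G$ of permutations of $[N]$. Its order is $2(n!)^2$. Put
$$L=\ln|\mathsf G|=O(n\log n),\qquad \ell=\ln N.$$
Then $N\ge8$ and $2\le L\le N$.

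An *involution* is a permutation $\sigma$ with $\sigma^2=\mathrm{id}$. It acts on vectors by $(\sigma y)_a=y_{\sigma a}$. The matrix $Q_\sigma=I-\sigma$ is positive semidefinite, satisfies $Q_\sigma^2=2Q_\sigma$, and
$$z^\top Q_\sigma y=\tfrac12\sum_a(z_a-z_{\sigma a})(y_a-y_{\sigma a}).\tag{3}$$
The map $\sigma_\Pi:(\mathbf A,\mathbf B)\mapsto(\Pi^\top\mathbf B\Pi,\Pi\mathbf A\Pi^\top)$ is an involution in $\mathsf G$, and $f(\Pi)=x^\top Q_{\sigma_\Pi}x$. We therefore write $f(\sigma)=x^\top Q_\sigma x$.

Let $S\subseteq\mathsf G$ be a set of involutions containing the identity. For a distribution $\nu$ with full support on $S$, define
$$K_\nu=\mathbb E_{\sigma\sim\nu}Q_\sigma,\qquad \Phi(z,y)=\max_{\sigma\in S}|z^\top Q_\sigma y|,\qquad \omega_\nu(z)=\mathbb E\,\Phi(z,\xi_\nu),$$
where $\xi_\nu$ is a centered Gaussian vector with covariance $K_\nu^+$. The function $\omega_\nu$ is a seminorm. Let $\xi'_\nu$ be an independent copy of $\xi_\nu$.

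The kernel of $K_\nu$ is $\bigcap_{\sigma\in S}\ker Q_\sigma$, which does not depend on $\nu$. Whenever $S$ is fixed, we may assume that $x$ is orthogonal to this kernel. Indeed, projecting $x$ changes neither $Q_\sigma x$ nor $K_\nu^{1/2}x$.

**Theorem 1.** *Let $\mathsf G$ be any group of permutations of $[N]$ with $\ln|\mathsf G|\le L$, where $N\ge8$ and $2\le L\le N$. Let $S$ be as above. Let $x\in\mathbb R^N$ and $d>0$ satisfy $x^\top Q_\sigma x\le d$ for all $\sigma\in S$. Then there is a distribution $\nu$ with full support on $S$ such that:*

*(i) $\Phi(z,y)\le6N\|z\|_{K_\nu}\|y\|_{K_\nu}$ for all $z,y$;*

*(ii) $\mathbb E\,\Phi(\xi_\nu,\xi'_\nu)\le C\Xi$, where $\Xi=\ell^{5/2}\sqrt{NL}+\ell^5L$;*

*(iii) $\omega_\nu(x)\le C\ell^4\sqrt{dL}$.*

*Proof.* See the Appendix. ∎

The distribution in Theorem 1 depends on $x$, which no agent knows. The algorithm learns a substitute, using the following comparison.

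**Lemma 3.** *If $\nu,\nu'$ have full support and $\nu\ge\nu'/2$ pointwise, then $\omega_\nu\le\sqrt2\,\omega_{\nu'}$ and $\mathbb E\,\Phi(\xi_\nu,\xi_\nu')\le2\,\mathbb E\,\Phi(\xi_{\nu'},\xi_{\nu'}')$.*

*Proof.* We have $K_\nu\succeq K_{\nu'}/2$ with equal kernels, so $K_\nu^+\preceq2K_{\nu'}^+$. Thus $\sqrt2\,\xi_{\nu'}$ has the law of $\xi_\nu$ plus an independent centered Gaussian vector. Apply Jensen's inequality in each argument of $\Phi$. ∎

### B. Distributed Learning Scheme

Fix $1/n\le\epsilon<1$. For a sufficiently large absolute constant $C_0$, let
$$m=\left\lceil C_0\left(\frac{\ell^{5/2}\sqrt{NL}}{\epsilon}+\frac{\ell^8L}{\epsilon^2}\right)\right\rceil
=O\left(\frac{n^{3/2}\log^3n}{\epsilon}+\frac{n\log^9n}{\epsilon^2}\right).\tag{4}$$

Suppose that all agents know a set $S$ and a number $d>0$ such that $f\le d$ on $S$. For every $\nu$ we then have
$$\|K_\nu^{1/2}x\|^2=\mathbb E_\nu f\le d.\tag{5}$$

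The procedure $\mathrm{Sketch}(\nu)$ is the only one that communicates. The agents draw a fresh shared $m\times N$ standard Gaussian matrix $\Gamma$. Each entry of $\Gamma K_\nu^{1/2}x$ is a sum of $n$ shares, one computable by each agent. The agents round their shares to integer multiples of
$$\Delta=\sqrt d/(30nN^{5/2}m).$$
They add these integers modulo the least odd integer exceeding $2(2\sqrt{md}/\Delta+n)$, which has $O(\log n)$ bits. Let $\tilde y\in\mathbb R^m$ be $\Delta$ times the vector of residues of least absolute value. The output is
$$\hat x=\tfrac1mK_\nu^{+/2}\Gamma^\top\tilde y.$$
This takes $O(m)$ rounds.

All choices in the following algorithms are made by a common fixed rule.

---

**Algorithm 1** $\mathrm{Estimate}(S,d)$.

1. Let $\nu_0$ be a distribution given by Theorem 1 for $S$ and the zero vector.
2. Compute $\hat x_0=\mathrm{Sketch}(\nu_0)$.
3. Let $\nu_1$ minimize $\omega_\nu(\hat x_0)$ over distributions $\nu\ge\nu_0/2$.
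4. Compute $\hat x_1,\hat x_2$ by two independent calls of $\mathrm{Sketch}(\nu_1)$.
5. Return the function $\sigma\mapsto\hat x_1^\top Q_\sigma\hat x_2$ on $S$.

---

**Algorithm 2** Distributed graph matching with $T$ stages.

1. Set $S_0=\{\mathrm{id}\}\cup\{\sigma_\Pi:\Pi\text{ a permutation matrix}\}$ and $d_t=2^{-t}n^2W^2$.
2. For $t=0,\dots,T-1$:
   - Let $\hat f_t$ be the pointwise median of $2\lceil C_0\ln(nT)\rceil+1$ independent runs of $\mathrm{Estimate}(S_t,d_t)$.
   - Set $S_{t+1}=\{\sigma\in S_t:\hat f_t(\sigma)\le3d_t/8\}$.
   - Set $\hat f=\hat f_t$ on $S_t\setminus S_{t+1}$.
3. Set $\hat f=0$ on $S_T$, and return $\hat f$.

---

The minimum in Algorithm 1 exists by continuity and compactness. The identity stays in every $S_t$ because $Q_{\mathrm{id}}=0$.

### C. Error Analysis

In this subsection, assume $f\le d$ on $S$ and write $\|\cdot\|_0=\|\cdot\|_{K_{\nu_0}}$.

**Lemma 4.** *Let $\nu\ge\nu_0/2$. The output of $\mathrm{Sketch}(\nu)$ can be written as $\hat x=\alpha x+\beta\xi+\zeta$, where $\xi$ has the law of $\xi_\nu$. With probability at least $0.99$,*
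$$|\alpha-1|\le C/\sqrt m\le\tfrac12,\qquad0\le\beta\le2\sqrt{d/m},\qquad\|\zeta\|_0\le\sqrt d/(N^2m).$$

*Proof.* Write $K_\nu^{1/2}x=\theta v$ with $\|v\|=1$. By (5), we can take $0\le\theta\le\sqrt d$. Let $r=\|\Gamma v\|$. Since $\Gamma v$ and $\Gamma(I-vv^\top)$ are independent,
$$\Gamma^\top\Gamma v=r^2v+r(I-vv^\top)g$$
for a standard Gaussian vector $g$, possibly on an enlarged probability space. Without rounding, the output is therefore $\alpha x+\beta\xi$, where
$$\alpha=(r^2-r\,v^\top g)/m,\qquad\beta=\theta r/m,\qquad\xi=K_\nu^{+/2}g.$$

By Chebyshev's and Markov's inequalities, with probability at least $0.99$ we have $|r^2-m|\le C\sqrt m$, $|v^\top g|\le C$ and $\|\Gamma\|_F\le20\sqrt{mN}$. For large $C_0$, these give $r\le2\sqrt m$ and the bounds on $\alpha$ and $\beta$.

On this event, every unrounded sum has absolute value at most $2\sqrt{md}$, so the modular reduction loses nothing. The rounding error in $\tilde y$ has norm at most $\sqrt m\,n\Delta$. Hence $\|\zeta\|_0\le\sqrt2\|\zeta\|_{K_\nu}\le30\sqrt N\,n\Delta$, which is the stated bound. ∎

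**Lemma 5.** *With probability at least $0.9$, the output of Algorithm 1 differs from $f$ by at most $\epsilon d/8$ everywhere on $S$.*

*Proof.* Write $\hat x_i=\alpha_ix+\beta_i\xi_i+\zeta_i$ as in Lemma 4.

*Step 1: The learned distribution is good.* Let $\nu_x$ be given by Theorem 1 for the true $x$, and put $\nu_*=(\nu_0+\nu_x)/2$. Let $E=\sqrt2\,\omega_{\nu_0}(\beta_0\xi_0+\zeta_0)$. By Lemma 3 and the minimality of $\nu_1$,
$$\alpha_0\,\omega_{\nu_1}(x)\le\omega_{\nu_1}(\hat x_0)+E\le\omega_{\nu_*}(\hat x_0)+E\le\alpha_0\,\omega_{\nu_*}(x)+2E.$$
Theorem 1(ii) and Markov's inequality give $\omega_{\nu_0}(\xi_0)\le C\Xi$ with probability at least $0.99$. Part (i) gives $\omega_{\nu_0}(\zeta_0)\le6N^{3/2}\|\zeta_0\|_0\le6\sqrt d$. Bounding $\omega_{\nu_*}(x)$ by part (iii) and Lemma 3, we obtain
$$\omega_{\nu_1}(x)\le C\big(\ell^4\sqrt{dL}+\Xi\sqrt{d/m}\big).\tag{6}$$

*Step 2: The estimate is uniformly accurate.* Condition on the first sketch. By Markov's inequality, Lemma 3 and Theorem 1(ii), each of the following five bounds holds with probability at least $0.99$:
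$$\Phi(x,\xi_i)\le C\omega_{\nu_1}(x),\quad\|\xi_i\|_0\le C\sqrt N\quad(i=1,2),\qquad\Phi(\xi_1,\xi_2)\le C\Xi.$$
Expand $\hat x_1^\top Q_\sigma\hat x_2$. The leading term $\alpha_1\alpha_2f(\sigma)$ differs from $f(\sigma)$ by at most $Cd/\sqrt m$. By Theorem 1(i), the terms containing $\zeta_1$ or $\zeta_2$ total at most $Cd/m$. The remaining terms are bounded by the last display and (6). Thus
$$\max_{\sigma\in S}|\hat x_1^\top Q_\sigma\hat x_2-f(\sigma)|\le Cd\big(\ell^4\sqrt{L/m}+\Xi/m\big).$$
By (4), this is at most $\epsilon d/8$. We excluded nine events, each of probability at most $0.01$. ∎

### D. Convergence Rate

**Theorem 2.** *Let $\mathbf A,\mathbf B\in[0,W]^{n\times n}$ be arbitrary, let $\mathcal H$ be connected, and let $1/n\le\epsilon<1$ and $T\ge1$. Algorithm 2 stops after $O(Tm\log(nT))$ rounds, with $m$ as in (4). With probability at least $1-1/n$, every permutation matrix $\Pi$ satisfies*
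$$|\hat f(\Pi)-f(\Pi)|\le\epsilon f(\Pi),\qquad\text{or}\qquad\hat f(\Pi)=0\ \text{ and }\ f(\Pi)\le2^{-T}n^2W^2.$$
*In particular, for integer weights with $W\le n^{O(1)}$, after $\tilde O(n^{3/2}/\epsilon+n/\epsilon^2)$ rounds and with the same probability,*
$$(1-\epsilon)f(\Pi)\le\hat f(\Pi)\le(1+\epsilon)f(\Pi)\quad\text{for all }\Pi.\tag{7}$$

*Proof.* Each run of Algorithm 1 uses three sketches, which gives the round count.

Initially $f\le d_0$ on $S_0$. Suppose that $f\le d_t$ on $S_t$. By Lemma 5 and Hoeffding's inequality, with probability at least $1-1/(nT)$ a majority of the runs in stage $t$ are accurate on all of $S_t$. Then $|\hat f_t-f|\le\epsilon d_t/8$ on $S_t$.

It follows that $f\le d_t/2=d_{t+1}$ on $S_{t+1}$. It also follows that $f>d_t/4$ on $S_t\setminus S_{t+1}$, so the error there is at most $\epsilon f$. Induction and a union bound prove the first claim.

For integer weights, take the least $T\ge1$ with $d_T<1$. Then $T=O(\log n)$, and the integer-valued function $f$ vanishes on $S_T$. ∎

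Under (7), the zeros of $\hat f$ are exactly the isomorphisms. Minimizing $\hat f$ over any nonempty set of permutations gives disagreement at most $(1+\epsilon)/(1-\epsilon)$ times the optimum over that set. The set may be chosen after the run, for example to impose known correspondences. For fixed $\epsilon$, the whole run sends asymptotically fewer bits over a link than there are entries in one of the matrices exchanged in [1].

The theorem also gives exact recovery under noise. Suppose that $\mathbf A$ has at least two distinct relabelings $\Pi\mathbf A\Pi^\top$, and let $\operatorname{sep}(\mathbf A)$ be the least Frobenius distance between two of them.

**Corollary 1.** *Suppose that $\|\mathbf B-\Pi^*\mathbf A\Pi^{*\top}\|_F\le(1-\epsilon)\operatorname{sep}(\mathbf A)/2$ and $2^{-T}n^2W^2\le\operatorname{sep}(\mathbf A)^2/4$. With probability at least $1-1/n$, every minimizer of $\hat f$ over permutation matrices equals $\Pi^*$ up to an automorphism of $\mathbf A$. No algorithm can guarantee this for perturbations of norm $\operatorname{sep}(\mathbf A)/2$.*

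*Proof.* Put $r=\operatorname{sep}(\mathbf A)/2$. Theorem 2 gives $\hat f(\Pi^*)\le(1+\epsilon)(1-\epsilon)^2r^2$. If $\Pi$ yields a different relabeling, the triangle inequality gives $f(\Pi)\ge(1+\epsilon)^2r^2>d_T$. Hence $\hat f(\Pi)\ge(1-\epsilon)(1+\epsilon)^2r^2>\hat f(\Pi^*)$. For the last claim, let $\mathbf B$ be the midpoint of two closest relabelings. ∎

**Remark 1.** For integer weights of polynomial size there are $2^{\operatorname{poly}(n)}$ inputs. Newman's argument [20] then replaces the shared randomness by an $O(\log n)$-bit seed broadcast by one agent, with failure probability at most $2/n$.

### E. Local Computation

Algorithm 2 works with sets of up to $n!+1$ permutations. A polynomial-time implementation that also minimized $\hat f$ would solve graph isomorphism in randomized polynomial time.

In the friendly case, efficient local computation is possible. The next protocol combines color refinement, which is known to identify such graphs (see [21]), with isolation by random subsets [22].

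**Proposition 1.** *Let the graphs be friendly and isomorphic, with integer weights of polynomial size. The agents can find the isomorphism with probability $1-e^{-\Omega(n)}$, using polynomial local computation and $O(n\log n)$ bits per link in total.*

*Proof.* The agents maintain a common partition of the $2n$ vertices, initially with one class. The *signature* of a vertex lists its total weight to each class, and its owner can compute it.

In one trial, the binary encoding of each signature is hashed to a bit by an inner product with a shared random string. Let $F$ be the set of vertices whose bit differs from that of the first vertex in their class. If some class contains two different signatures, then $F\ne\emptyset$ with probability at least $1/2$.

For a commonly known set $I$, the parity of $|F\cap I|$ is a sum of local bits modulo $2$. Draw nested random sets $I_k$ of density $2^{-k}$, for $0\le k\le\log_2(8n)$, and compute these parities. If $F\ne\emptyset$, the level with $1/4<2^{-k}|F|\le1/2$ contains exactly one element of $F$ with probability at least $1/8$. In that case, so does the last level of odd parity. A further $O(\log n)$ parities give the name of that element.

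The agents split the class of the named vertex by the hash bit, if this split is nontrivial. Suppose that the class has size $c$ and its smaller part has size $c'$. Counting the parts, then gathering and broadcasting the smaller one, costs $O(\log n+\log\binom c{c'})$ bits per link. Over all splits, the binomial coefficients multiply to at most $(2n)!$.

There are fewer than $2n$ splits. Thus, after $Cn$ trials and $O(n\log n)$ bits per link, signatures are constant on classes with probability $1-e^{-\Omega(n)}$.

By induction, a vertex and its match always have equal signatures and stay in the same class. At the end, each vector $(\mathbf A^k\mathbf 1,\mathbf B^k\mathbf 1)$ is constant on classes. By friendliness and the Vandermonde determinant, the vectors $\mathbf A^k\mathbf 1$ span $\mathbb R^n$. Hence no class contains two vertices of the first graph, and the classes are the matched pairs. ∎

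## IV. Examples and a Lower Bound

Consider first two regular graphs of the same order and degree. The matrix $\mathbf P=\mathbf 1\mathbf 1^\top/n$ satisfies $\mathbf P\mathbf A=\mathbf B\mathbf P$. It therefore solves the relaxation used in [1], whether or not the graphs are asymmetric or isomorphic. Theorem 2 applies to these graphs without change.

A second family of examples limits the possible dependence on $\epsilon$. The reconstruction step is the Hadamard argument of [23].

**Theorem 3.** *Suppose that $\mathcal H$ has an agent of degree one, and let $n^{-1/2}\le\epsilon\le1/8$. Any protocol that achieves (7) at all agents with probability at least $2/3$, for all unweighted graphs, needs $\Omega(n/(\epsilon^2\log n))$ rounds.*

*Proof.* Let $k$ be the largest power of two not exceeding $1/(64\epsilon^2)$, so that $k\le n/64$. Let $\mathbf A=\mathbf B$ be bipartite with $k$ right vertices, and encode the neighborhoods of left vertices as vectors in $\{\pm1\}^k$. Give $k$ left vertices the rows $h_v$ of a Hadamard matrix. Leave the vertex of the degree-one agent isolated. Give the other $n-2k-1$ vertices independent uniform vectors $s_u$.

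The transposition of $u$ and $v$ has disagreement $2(k-s_u^\top h_v)\le4k$. So (7) determines each $s_u^\top h_v$ within $2\epsilon k$. Inverting the Hadamard matrix gives $s_u$ with squared error at most $4\epsilon^2k^2\le k/16$. Taking signs, the agent recovers all but a fraction $1/16$ of $R=k(n-2k-1)$ uniform bits.

A Hamming ball of radius $R/16$ has at most $2^{R/2}$ points. With the randomness fixed, the agent must therefore have at least $\frac232^{R/2}$ possible views. It receives $O(\log n)$ bits per round, and $R=\Omega(n/\epsilon^2)$. ∎

Taking $\epsilon=n^{-1/2}$ shows that computing $f$ exactly requires nearly quadratic communication. For constant $\epsilon$, Theorems 2 and 3 leave a gap between $n$ and $n^{3/2}$.

## V. Conclusion

We showed that a connected network can approximate the entire graph matching objective with subquadratic communication per link. No assumption on symmetry, spectrum or noise level is needed, and the stopping time is known in advance. The price is randomization and unrestricted local computation.

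Two questions remain. One is whether $\tilde O(n/\epsilon^2)$ rounds suffice. The other is which classes of graphs admit the guarantee of Theorem 2 with polynomial local computation.

## Appendix: Proof of Theorem 1

Let $J$ be the least power of two with $J\ge100N^6$. The indices $j$ and $s$ range over $\{1,2,4,\dots,J\}$. The number $q$ of these values satisfies $q\le C\ell$ and $96qL\le J$.

In Steps 1 and 2, $\nu$ is any distribution with full support on $S$. Write $K=K_\nu=I-P$. The matrix $P$ is symmetric and stochastic, so $0\preceq K\preceq2I$. Recall that $x\perp\ker K$ and $\|x\|_K^2\le d$.

### Step 1: Resolvents and a pointwise inequality

Define the symmetric stochastic matrices
$$R_j=(I+jK)^{-1}=\frac1{1+j}\sum_{k\ge0}\Big(\frac j{1+j}\Big)^kP^k$$
and the following pseudometrics on $[N]$:
$$h_j(a,b)=\big\|\sqrt{R_j(a,\cdot)}-\sqrt{R_j(b,\cdot)}\big\|,\qquad D_s(a,b)=\Big(\sum_{j\le s}j\,h_j(a,b)^2\Big)^{1/2}.$$

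For a vector $u$, put $U=\sqrt{R_j(u^2)}$. Factoring $p-p'=(\sqrt p-\sqrt{p'})(\sqrt p+\sqrt{p'})$ and using the Cauchy–Schwarz inequality, we have
$$\|U\|=\|u\|,\quad|(R_ju)_a|\le U_a,\quad|(R_ju)_a-(R_ju)_b|\le h_j(a,b)(U_a+U_b).\tag{8}$$

For a vector $y$, set $y^{(1)}=Ky$ and $y^{(j)}=\frac j2KR_{j/2}\,y$ for $j\ge2$. The identities $I-R_1=R_1K$ and $R_{j/2}-R_j=\frac j2R_jKR_{j/2}$ give the first part of
$$y=\sum_{j\le s}R_jy^{(j)}+R_sy,\qquad\sum_j\frac{\|y^{(j)}\|^2}j\le4\|y\|_K^2.\tag{9}$$
The second part holds because each eigenvalue $\lambda\in(0,2]$ of $K$ satisfies
$$\lambda^2+\frac\lambda2\sum_{i=1,2,4,\dots}\frac{i\lambda}{(1+i\lambda)^2}\le2\lambda+\frac\lambda2\sum_{i=1,2,4,\dots}\min\Big\{i\lambda,\frac1{i\lambda}\Big\}\le4\lambda.$$

**Lemma 6.** *For every $y$ and $s$, there is a vector $Y\ge0$ with $\|Y\|\le5\|y\|_K$ such that*
$$|y_a-y_b|\le D_s(a,b)(Y_a+Y_b)\quad\text{whenever }D_s(a,b)\le\sqrt s/2.$$

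*Proof.* Let $Y'=\big(\sum_{j\le s}R_j((y^{(j)})^2)/j\big)^{1/2}$. By (9), $\|Y'\|\le2\|y\|_K$. By (8) and Cauchy–Schwarz, the entries $a$ and $b$ of $\sum_{j\le s}R_jy^{(j)}$ differ by at most $D_s(a,b)(Y'_a+Y'_b)$.

For the remainder $z=R_sy$, put $V=(R_s(y^2)-z^2)^{1/2}$. Since $1-(1+s\lambda)^{-2}\le2s\lambda$,
$$\|V\|^2=\|y\|^2-\|R_sy\|^2\le2s\|y\|_K^2.$$
Applying (8) to $u=y-z_a\mathbf 1$ gives
$$|z_a-z_b|\le h_s(a,b)\big(V_a+V_b+|z_a-z_b|\big).$$
As $h_s(a,b)\le D_s(a,b)/\sqrt s\le1/2$, we get $|z_a-z_b|\le2D_s(a,b)(V_a+V_b)/\sqrt s$. Take $Y=Y'+2V/\sqrt s$. ∎

### Step 2: Three quantities that are small on average

First, let $M_\sigma=Q_\sigma K^{+/2}$. Since $Q_\sigma^2=2Q_\sigma$,
$$\mathbb E_\nu\|M_\sigma\|_F^2=2\operatorname{tr}(K^+K)\le2N.\tag{10}$$

Second, let $\tau_j$ be a product of $k$ independent samples from $\nu$, where the length $k\ge0$ has probability $\frac1{1+j}(\frac j{1+j})^k$. Then $\tau_j(a)$ has law $R_j(a,\cdot)$. Let $\mu_j$ be the law of $\tau_j$, let $\mu_j\sigma$ be the law of $\tau_j\circ\sigma$, and put
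$$\kappa_j(\sigma)=\mathrm{KL}(\mu_j\sigma\,\|\,\mu_j).$$
Conditioning on the first factor gives $\mu_j=\frac1{1+j}\delta_{\mathrm{id}}+\frac j{1+j}\mathbb E_\nu[\mu_j\sigma]$. Also $H(\mu_j\sigma)=H(\mu_j)\le L$. By (1), $\frac j{1+j}\mathbb E_\nu\kappa_j\le\frac L{1+j}$. Therefore
$$\mathbb E_\nu\sum_jj\,\kappa_j(\sigma)\le qL.\tag{11}$$

Third, let $U^{(s)}=\sqrt{R_s((x^{(s)})^2)}$ and
$$\Lambda_s(\sigma)=\frac1s\sum_aD_s(a,\sigma a)^2\,(U^{(s)}_a)^2.$$
To bound its mean, let $H_j(a)\in[0,\ell]$ be the entropy of $R_j(a,\cdot)$, and let $e_j(a)=\mathbb E_\nu h_j(a,\sigma a)^2$. Apply (1) to the mixture
$$R_j(a,\cdot)=\tfrac1{1+j}\delta_a+\tfrac j{1+j}\mathbb E_\nu R_j(\sigma a,\cdot).$$
Since squared Hellinger distance is at most relative entropy, we obtain, entrywise,
$$e_j\le(1+1/j)H_j-PH_j=KH_j+H_j/j.$$
Now $R_sK=(I-R_s)/s$. So for $j\le s$, every entry of $R_se_j$ is at most $\ell/s+\ell/j\le2\ell/j$. By the symmetry of $R_s$,
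$$\mathbb E_\nu\Lambda_s=\frac1s\sum_{j\le s}j\,\big\langle R_se_j,(x^{(s)})^2\big\rangle\le2q\ell\,\frac{\|x^{(s)}\|^2}s.$$
Together with (9), this gives
$$\mathbb E_\nu\sum_s\Lambda_s(\sigma)\le8q\ell d.\tag{12}$$

### Step 3: Choice of the distribution

Define
$$\phi(\nu,\sigma)=\frac{\|M_\sigma\|_F^2}{2N}+\frac{\sum_jj\kappa_j(\sigma)}{qL}+\frac{\sum_s\Lambda_s(\sigma)}{8q\ell d}.$$
Then $\phi\ge0$, and $\mathbb E_{\sigma\sim\nu}\phi(\nu,\sigma)\le3$ by (10)–(12). The function $\phi$ is continuous on distributions of full support. Indeed, $\ker K$ is fixed, and each $\mu_j$ has as its support the whole group generated by $S$.

For an arbitrary distribution $p$ on $S$, let $\nu(p)$ be the average of $p$ and the uniform distribution. Assign to $p$ the set of distributions supported on the maximizers of $\phi(\nu(p),\cdot)$. This correspondence has nonempty convex values and a closed graph. By Kakutani's theorem, it has a fixed point $p$. For $\nu=\nu(p)$ we have $p\le2\nu$, and hence
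$$\max_{\sigma\in S}\phi(\nu,\sigma)=\mathbb E_{\sigma\sim p}\phi(\nu,\sigma)\le6.$$
Fix this $\nu$ from now on. For every $\sigma\in S$,
$$\|M_\sigma\|_F^2\le12N,\qquad\sum_jj\kappa_j(\sigma)\le6qL,\qquad\sum_s\Lambda_s(\sigma)\le48q\ell d.\tag{13}$$

### Step 4: Covering numbers

Give $S$ the pseudometric
$$\rho(\sigma,\sigma')=\max_aD_J(\sigma a,\sigma'a).$$
Evaluating a random permutation at $a$ cannot increase relative entropy, so $h_j(\sigma a,a)^2\le\kappa_j(\sigma)$. Thus $\rho(\sigma,\mathrm{id})\le\sqrt{6qL}$, and $S$ has diameter at most $\sqrt J/2$.

**Lemma 7.** *For every $r>0$, $\ln\mathcal N(S,r)\le C\ell^3L/r^2$.*

*Proof.* Let $X\subseteq S$ be maximal with pairwise distances greater than $r$. Then $\mathcal N(S,r)\le|X|$, and we may assume $|X|\ge2$. For each unordered pair $\{\sigma,\sigma'\}$ in $X$, fix a witness $(a,j)$ with
$$h_j(\sigma a,\sigma'a)^2>r^2/(qj).$$
Since $h_j^2\le2$, every witness has $j>r^2/(2q)$.

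For each $j>r^2/(2q)$, draw $k_j$ independent copies $\tau_{j,i}$ of $\tau_j$, where
$$k_j=\lceil2qjr^{-2}\ln(20qN^2)\rceil\le4qjr^{-2}\ln(20qN^2).$$
We show that $\sigma\in X$ can be recovered from the permutations $\tau_{j,i}\circ\sigma$.

Consider $b,b'$ with $h_j(b,b')^2>r^2/(qj)$. Markov's inequality, applied to the square root of the likelihood ratio, gives
$$\Pr\Big[\prod_iR_j(b',\tau_{j,i}b)\ge\prod_iR_j(b,\tau_{j,i}b)\Big]\le\Big(1-\frac{h_j(b,b')^2}2\Big)^{k_j}\le\frac1{20qN^2}.$$
There are at most $qN^2$ triples $(j,b,b')$. With probability at least $19/20$, none of these events occurs.

Compare two candidates in $X$ by the likelihoods they assign to the observed images of $a$ at scale $j$, where $(a,j)$ is their witness. On the event just described, the true $\sigma$ strictly wins all its comparisons and is thereby identified.

Apply (2), taking the joint law of the $\tau_{j,i}$ as the reference distribution. By (13),
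$$\tfrac12\ln|X|\le\max_{\sigma\in X}\sum_{j>r^2/(2q)}k_j\kappa_j(\sigma)\le24q^2L\ln(20qN^2)/r^2.\qquad∎$$

Use $\ln|S|\le L$ for $r\le1$, Lemma 7 for $1\le r\le\sqrt{6qL}$, and a single ball for larger $r$. This gives
$$\gamma(S)\le C\ell^{5/2}\sqrt L.\tag{14}$$

### Step 5: Proof of (i) and (ii)

Since $Q_\sigma y=M_\sigma K^{1/2}y$, (13) gives
$$\|Q_\sigma y\|\le\sqrt{12N}\,\|y\|_K.\tag{15}$$
Part (i) follows from $z^\top Q_\sigma y=\frac12\langle Q_\sigma z,Q_\sigma y\rangle$.

By the diameter bound, Lemma 6 with $s=J$ applies to every pair $(\sigma a,\sigma'a)$. Squaring and summing over $a$ yields
$$\|(Q_\sigma-Q_{\sigma'})y\|\le10\rho(\sigma,\sigma')\|y\|_K.\tag{16}$$
Hence $\|M_\sigma-M_{\sigma'}\|\le10\rho(\sigma,\sigma')$, and $\gamma(\{M_\sigma\})\le10\gamma(S)$.

Write $\xi_\nu=K^{+/2}g$ and $\xi'_\nu=K^{+/2}g'$. The vectors $g_\pm=(g\pm g')/\sqrt2$ are standard Gaussian, and
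$$\xi_\nu^\top Q_\sigma\xi'_\nu=\tfrac14\big(\|M_\sigma g_+\|^2-\|M_\sigma g_-\|^2\big).$$
As $M_{\mathrm{id}}=0$, Lemma 2 with (13) and (14) proves (ii).

### Step 6: Proof of (iii)

Fix $\sigma,\sigma'\in S$ and write $\rho=\rho(\sigma,\sigma')$. We claim that
$$|x^\top(Q_\sigma-Q_{\sigma'})y|\le C\ell^{3/2}\sqrt d\,\rho\,\|y\|_K\quad\text{for all }y.\tag{17}$$
By (9), $x=\sum_sR_sx^{(s)}+R_Jx$. We treat these terms separately.

*The remainder.* Consider the graph on $[N]$ that joins each point to its images under $S$. The kernel of $K$ consists of the vectors constant on its components. A vector $w\perp\ker K$ has sum zero on each component. By (15), it changes by at most $\sqrt{12N}\|w\|_K$ along each edge. Therefore $\|w\|^2\le12N^4\|w\|_K^2$.

So the positive eigenvalues of $K$ are at least $\lambda=1/(12N^4)$, and $\|R_Jx\|^2\le d/(J^2\lambda^3)\le d$. By (16), the remainder contributes at most $10\sqrt d\,\rho\|y\|_K$ to (17).

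*One scale.* Fix $s$. Put $z=R_sx^{(s)}$, $U=U^{(s)}$ and $\delta=D_s/\sqrt s$, so that $\delta\ge h_s$. Let $Y$ be given by Lemma 6 for $y$ and $s$. Define
$$\chi(a,b)=\min\{1,2\delta(a,b)\},\qquad c(a,b)=z_a-z_b+\chi(a,b)(z_a+z_b).$$
By (8), $|c(a,b)|\le3\delta(a,b)(U_a+U_b)$.

The expression $\chi(a,b)(z_a+z_b)(y_a-y_b)$ is antisymmetric in $(a,b)$. Its sum over the pairs $(a,\sigma a)$ vanishes because $\sigma$ is an involution. Thus (3) gives
$$2z^\top Q_\sigma y=\sum_ac(a,\sigma a)(y_a-y_{\sigma a}),$$
and likewise for $\sigma'$.

Fix $a$, and name the points $\sigma a,\sigma'a$ as $b,b'$ so that $\delta(a,b)\le\delta(a,b')$. Up to sign, the $a$th terms of the two sums differ by
$$\big[c(a,b)-c(a,b')\big](y_a-y_b)+c(a,b')(y_{b'}-y_b).\tag{18}$$
Let
$$Z_a=\delta(a,\sigma a)(U_a+U_{\sigma a})+\delta(a,\sigma'a)(U_a+U_{\sigma'a}).$$
The second term of (18) has absolute value at most $3Z_a|y_{\sigma a}-y_{\sigma'a}|$.

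If $\delta(a,b)\ge1/2$, then $c(a,b)=c(a,b')=2z_a$, and the first term of (18) vanishes. Otherwise, Lemma 6 gives $|y_a-y_b|\le\sqrt s\,\delta(a,b)(Y_a+Y_b)$. Moreover,
$$c(a,b)-c(a,b')=\big(\chi(a,b)-\chi(a,b')\big)(z_a+z_b)+\big(1-\chi(a,b')\big)(z_{b'}-z_b).$$
By (8) and the triangle inequality for $\delta$, this has absolute value at most $3\delta(b,b')(U_a+U_b+U_{b'})$. Also $\delta(b,b')\le\rho/\sqrt s$, and the ordering of $b,b'$ gives $\delta(a,b)(U_a+U_b+U_{b'})\le Z_a$. In either case, the first term of (18) has absolute value at most
$$3\rho Z_a(Y_a+Y_{\sigma a}+Y_{\sigma'a}).$$

Sum over $a$, using Cauchy–Schwarz, (16) and $\|Y\|\le5\|y\|_K$. This gives
$$2|z^\top(Q_\sigma-Q_{\sigma'})y|\le75\rho\|Z\|\,\|y\|_K.$$
Since $\sigma$ and $\sigma'$ are involutions, $\|Z\|\le2\sqrt{\Lambda_s(\sigma)}+2\sqrt{\Lambda_s(\sigma')}$.

*All scales.* By (13), $\sum_s\sqrt{\Lambda_s(\sigma)}\le\sqrt{48q^2\ell d}\le C\ell^{3/2}\sqrt d$, and the same holds for $\sigma'$. This proves (17).

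By (17), the map $\sigma\mapsto K^{+/2}Q_\sigma x$ is $C\ell^{3/2}\sqrt d$-Lipschitz on $(S,\rho)$. It sends the identity to $0$. Lemma 1 and (14) now give
$$\omega_\nu(x)\le C\ell^{3/2}\sqrt d\,\gamma(S)\le C\ell^4\sqrt{dL}.\qquad∎$$
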